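# What Is an Exact Model-Error Score Worth? Near-Tight Minimax Bounds for Tabular Model-Based Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The offline reinforcement learning (RL) algorithm DOMAIN replaces model uncertainty by an estimate of model error, namely the KL or χ² divergence of the learned transition law from the true one at each state-action pair. This paper asks how far any algorithm could go if these scores were exact. We study discounted tabular problems with known rewards, $S$ states, effective horizon $H\ge2$, single-policy concentrability $C\ge6$ and $n=SCN$ independent transitions, where $S$ exceeds an absolute constant and $N\ge HS\log S$. Exact scores of the maximum-likelihood model leave the minimax regret at $\tilde\Theta(\sqrt{H^3/N})$, the rate without scores. If the learner may score one model whose mean error along the optimal policy is at most $\delta^2\in[S/N,1]$, the minimax regret is $\tilde\Theta\big(\sqrt S(H^2+H^{3/2}/\delta)/N\big)$. A deliberately biased model therefore yields a $1/n$ rate. Even $S/10$ adaptively chosen models cannot improve on the order $\sqrt SH^2/N$. The lower bounds lose no logarithmic factors.

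## I. Introduction

Offline RL learns a policy from a fixed dataset. Model-based methods fit a transition model $\widehat T$ and use it to generate more data. Since $\widehat T$ differs from the true kernel $T$, these methods must be conservative. MOPO and MOReL penalize model uncertainty [2], [3], while COMBO regularizes the values of model samples [4].

Liu *et al.* [1] argue that conservatism should follow the actual error of the model. Their algorithm, DOMAIN, weights its penalty by the score
$$g(s,a)=\mathbb E_{s'\sim\widehat T(\cdot|s,a)}\big[\widehat T(s'|s,a)/T(s'|s,a)\big],$$
which it estimates with two discriminators. As printed in [1, Eq. (10)], $g$ is one plus a χ² divergence. The surrounding text calls it a KL divergence, the score used by the earlier H2O method [5]. We treat both.

One could try to improve this approach with better discriminators or with a better use of the score. To bound both improvements at once, we reveal the scores exactly and let the learner use them in any way. Their value turns out to depend on which model is scored, as Table I shows.

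**Table I.** Minimax regret up to logarithms, under Assumption 1. Here $\delta_0=\sqrt{S/N}$ and $L$ is a logarithmic factor.

| Models scored | Permitted mean model error | Regret | Source |
|---|---|---|---|
| none | – | $\sqrt{H^3/N}$ | [8], [9] |
| one | $\delta_0^2$ (maximum likelihood) | $\sqrt{H^3/N}$ | Theorems 1, 3 |
| one | $\delta^2\in[\delta_0^2,1]$ | $\sqrt S(H^2+H^{3/2}/\delta)/N$ | Theorems 1, 3 |
| $2$ to $S/10$ | $O(L\delta_0^2)$, or unrestricted | $\sqrt SH^2/N$ | Theorems 2, 3 |

This paper makes three contributions.

1. We prove a trade-off between regret and the accuracy of a single scored model. In particular, no use of the exact scores of the maximum-likelihood model improves the minimax rate.
2. We prove a lower bound against $S/10$ adaptive queries, each answered with infinite precision at every state-action pair.
3. We give learners that match both bounds up to logarithms. They tilt the model toward high-value states and recover a Bellman backup from its score.

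Section II reviews earlier work and Section III defines the problem. Section IV describes the learner, Section V states the theorems, and Section VI concludes. All proofs are in the Appendix.

## II. Related Works

**Conservatism from model error.** The analyses of [2], [3] assume access to bounds on model error. Lu *et al.* [7] evaluate uncertainty penalties by their correlation with the true error. DOMAIN and H2O estimate the error using the classifiers of Eysenbach *et al.* [6]. Petrik *et al.* [11] study safe improvement under known error bounds. The closest lower bound with side information that we know is that of Feng *et al.* [12]. Their learner receives a fixed model and an upper bound on its total variation error.

**Minimax offline RL.** Rashidinejad *et al.* [8] and Li *et al.* [9] established the rate $\tilde\Theta(\sqrt{H^3SC/n})$ under single-policy concentrability; see [10] for a recent account. Their lower bounds rest on instances that are hard to distinguish from samples. They do not apply here, because the exact scores of one suitable model separate such instances.

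**Our work.** In our setting the model may depend on the data, and its error is revealed exactly. To our knowledge, the minimax rate of this problem has not been determined before.

Several of our tools are borrowed. The learner uses reference values [13], [14], a monotone Bernstein penalty in the spirit of [15], leave-one-out analysis [9], [16], and total variance bounds [17]. Value-tilted models appear, for a different purpose, in [18]. Our KL bias correction is Grassberger's [19]. The lower bounds combine Assouad's method, a density estimate familiar from Malliavin calculus [20], and Prékopa's theorem that marginals of log-concave functions are log-concave [21].

## III. Preliminaries

**Offline RL.** Consider an MDP $(\mathcal S,\mathcal A,r,T,\rho_0,\gamma)$ with $S$ states, at least two actions and known rewards in $[0,1]$. Put $H=1/(1-\gamma)$. A stationary policy $\pi$ has value $V^\pi$, return $J(\pi)=\rho_0V^\pi$ and regret $\mathrm{Reg}(\pi)=J(\pi^*)-J(\pi)$. Here $\pi^*$ is a designated deterministic optimal policy, with value $V^*$ and normalized discounted occupancy $d^*$.

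As in [8], [9], the data are $n$ independent transitions with $(s,a)\sim d$ and $s'\sim T(\cdot|s,a)$. The behavior policy is $\pi_b(a|s)=d(a|s)$. An *instance* is such a problem with $d^*\le Cd$. Set
$$N=\frac n{SC},\qquad \delta_0=\sqrt{S/N},\qquad L=10\log(nS|\mathcal A|).$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $c_0,c_1,\dots$ denote absolute constants.

**Assumption 1.** $H\ge2$, $C\ge6$, $N\ge HS\log S$, and $S$ exceeds a sufficiently large absolute constant.

**Error scores.** Fix $\alpha\in\{1,2\}$, and let
$$D_1(q\|p)=\sum_jq_j\log(q_j/p_j),\qquad D_2(q\|p)=\sum_jq_j^2/p_j-1.$$
Recall that $D_1\le D_2$. A *query* submits a model $\widehat T$ and receives, for every pair, the exact score
$$e(s,a)=D_\alpha\big(\widehat T(\cdot|s,a)\,\|\,T(\cdot|s,a)\big)\in[0,\infty].$$
A *$k$-query learner* knows $C$, sees the data, makes $k$ adaptive queries and returns a stationary policy $\hat\pi$. It may randomize, and its computation is unrestricted. It is *$\delta$-accurate* if, on every instance, each submitted model satisfies
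$$\mathbb E\sum_{s,a}d^*(s,a)\min\{1,e(s,a)\}\le\delta^2. \tag{1}$$
This is the mean error referred to above. Every learner is $1$-accurate.

**The maximum-likelihood model.** With $\ell\ge1$ samples at a pair, the empirical law has $\mathbb E D_2\le(S-1)/\ell$. Hence $\mathbb E[\min\{1,e\}\mid\ell]\le S/(\ell+1)$ for all $\ell\ge0$. Since $\mathbb E[1/(\ell+1)]\le1/(nd(s,a))$, this model satisfies (1) with $\delta=\delta_0$.

DOMAIN with this model and exact scores is therefore a $\delta_0$-accurate one-query learner. This holds for any penalty weight, data ratio, rollout scheme, critic and actor chosen from the data and the scores.

## IV. Methodology

This section builds the learner that matches our lower bounds. It computes a rough value function $U$, uses one query to measure $TU$ precisely, and then plans again.

### A. Conservative Planning Around a Reference Value

Take a batch of data. At a pair with $\ell\ge L$ samples and empirical law $\bar p$, define for $f\in[-H,H]^{\mathcal S}$
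$$\Phi_{s,a}(f)=\max_{0<t\le1/(4H)}\Big\{\bar pf-t\operatorname{Var}_{\bar p}(f)-\frac{c_1L}{\ell t}\Big\}.$$
At the other pairs put $\Phi_{s,a}=-H$. Given $U\in[0,H]^{\mathcal S}$ and a lower estimate $y$ of $TU$, the procedure $\mathrm{Plan}(U,y)$ returns the solution of
$$V(s)=\max_a\ \operatorname{clip}_{[0,H]}\big[r(s,a)+\gamma y(s,a)+\gamma\Phi_{s,a}(V-U)\big] \tag{2}$$
and a maximizing policy.

### B. Reading a Bellman Backup From a Score

For χ², the idea is the identity $2x-x^2/\lambda=\lambda-(x-\lambda)^2/\lambda$. If $x$ is a count with mean $\lambda$, knowledge of $x^2/\lambda$ removes the first-order noise. A score reveals one weighted sum of such terms, and the model determines the weights.

Fix $B\ge H$ and put $w=B+U$. Consider a pair with true law $p$ and $\ell\ge6L$ samples. Put $\kappa=\ell/4$ and $\lambda_j=\kappa p_j$. Take two disjoint subsamples with independent $\mathrm{Poisson}(\kappa)$ sizes, and let $X'_j$ and $X_j$ be their counts of state $j$. With $\mathcal J=\{j:X_j'\ge4L\}$, submit the model
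$$q_j=\mathbf 1\{j\in\mathcal J\}\,X_jw_j^{1/\alpha}/\Gamma, \tag{3}$$
where $\Gamma$ is the normalizer. Define
$$Z_j=\begin{cases}X_j,&j\notin\mathcal J,\\ 2X_j+1-X_j^2/\lambda_j,&j\in\mathcal J,\ \alpha=2,\\ X_j\big(\log\lambda_j+1-\psi(X_j)\big),&j\in\mathcal J,\ \alpha=1.\end{cases}$$
Here $\psi$ is the digamma function and $0\cdot\psi(0)=0$. The learner can compute $\sum_jw_jZ_j$ from the score $e$, because
$$\sum_{\mathcal J}\frac{w_jX_j^2}{\lambda_j}=\frac{\Gamma^2(1+e)}\kappa\quad(\alpha=2),\qquad \sum_{\mathcal J}w_jX_j\log\lambda_j=\Gamma\Big(\sum_jq_j\log(\kappa q_j)-e\Big)\quad(\alpha=1).$$
If $\Gamma=0$, the sums on the left vanish and $q$ is arbitrary. Set
$$y(s,a)=\frac1\kappa\sum_jw_jZ_j-B-\frac{c_2B\sqrt SL^{3/2}}\ell. \tag{4}$$
If $\ell<6L$ or the subsamples do not fit, use any $q$ and set $y(s,a)=0$.

### C. Algorithm Details

**Algorithm 1** (parameter $B\ge H$).

1. Split the data into three batches of size $\lfloor n/3\rfloor$.
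2. On the first batch, let $U$ be the value returned by $\mathrm{Plan}(0,0)$.
3. On the second batch, submit the model (3) and compute $y$ by (4).
4. On the third batch, return $(\widehat V,\hat\pi)=\mathrm{Plan}(U,y)$.

A smaller $B$ gives a stronger tilt, a less accurate model and a more accurate backup.

## V. Theoretical Analysis

All three theorems hold under Assumption 1, for both $\alpha=1$ and $\alpha=2$. Define
$$R(\delta)=\frac{\sqrt S}N\Big(H^2+\frac{H^{3/2}}\delta\Big).$$
Then $R(\delta_0)\asymp\sqrt{H^3/N}$ and $R(1)\asymp\sqrt SH^2/N$.

### A. The Limit for One Model

**Theorem 1.** *Let $\delta\in[\delta_0,1]$. For every $\delta$-accurate one-query learner there is an instance on which*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\ge0.9\,\mathrm{Reg}(\pi_b)\gtrsim R(\delta).$$

Appendix A gives the proof. At $\delta=\delta_0$ the theorem covers tabular DOMAIN with exact scores, and every other use of those scores. On some instance an improvement of order $\sqrt{H^3/N}$ over the behavior policy is available, yet the learner obtains at most a tenth of it in expectation. More generally, lowering the worst-case regret by a large factor requires raising $\delta$ by a comparable factor.

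### B. The Limit for Many Models

**Theorem 2.** *For every learner that makes at most $S/10$ adaptive queries, there is an instance on which*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\ge0.9\,\mathrm{Reg}(\pi_b)\gtrsim\sqrt SH^2/N.$$

This is also proved in Appendix A. It covers ensembles whose members are scored separately, and models retrained in response to earlier scores. The number of queries is optimal up to a constant: $S$ queries with point masses reveal $T$ exactly.

### C. Both Limits Are Attained

**Theorem 3.**

*(a) For every $\delta\in[\delta_0,1]$, some $\delta$-accurate one-query learner has $\mathbb E\,\mathrm{Reg}(\hat\pi)\lesssim L^{3/2}R(\delta)$ on every instance.*

*(b) For every $\delta\ge c_0\sqrt L\,\delta_0$, some $\delta$-accurate two-query learner has $\mathbb E\,\mathrm{Reg}(\hat\pi)\lesssim L^{3/2}\sqrt SH^2/N$ on every instance.*

*Each learner also returns $\widehat V$ such that, with probability at least $1-n^{-2}$, $\widehat V\le V^{\hat\pi}$ at all states and $J(\pi^*)-\rho_0\widehat V$ obeys the same bound.*

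Appendix B gives the proof. The last statement provides a value estimate that is conservative at every state and close to the optimal return. Part (b) shows that the restriction to one model in Theorem 1 is necessary.

Algorithm 1 does not need infinite precision. Since $\Gamma^\alpha\le2B\ell^\alpha$, an additive error of order $\sqrt S/\ell$ in a score changes (4) by $O(B\sqrt S/\ell)$. The last term of (4) absorbs this.

## VI. Conclusion

Under Assumption 1, we determined the minimax value of exact model-error scores up to logarithms. Scores of the maximum-likelihood model do not improve the rate. Scores of a tilted model give a $1/n$ rate, and $S/10$ adaptive queries do no better. The results have three limitations.

1. The fast rates need outside information. Discriminators trained on the same data remain subject to the lower bounds of [8], [9].
2. The lower bounds concern one scalar per pair and query, as used in DOMAIN's sampling distribution. The full ratio $\widehat T/T$ of a model with full support would reveal $T$.
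3. The bounds are worst-case and tabular. They do not rule out gains on particular tasks or with misspecified neural models.

## Supplementary Materials (Appendix)

### A. Proof of Theorems 1 and 2

We hide the better action behind a random normalizing constant, which linear measurements cannot determine. Two lemmas make this precise.

Call $(\mu,F)$ *regular* on a Euclidean space if:

- $\mu=e^{-\Psi}dz$ is a probability measure, $\Psi$ is smooth, and $\frac12I\preceq\nabla^2\Psi\preceq\frac32I$;
- $F$ is smooth with bounded third derivatives, and the eigenvalues of $\nabla^2F$ lie between two positive absolute constants.

Conditioning on an affine subspace preserves regularity.

**Lemma 1.** *If $(\mu,F)$ is regular in dimension $m'\ge8$, then $F$ has a continuous density $\varphi$ under $\mu$, and $\varphi(x)-\varphi(x')\lesssim(x-x')/m'$ for all $x\ge x'$.*

**Proof for Lemma 1.** Let $z_0$ minimize $F$, so that $|\nabla F(z)|\gtrsim|z-z_0|$. The upper bound on $\nabla^2\Psi$ gives $e^{-\Psi}\le(3/4\pi)^{m'/2}\le1$. Bounding the volume of a ball, we get $\mu(|z-z_0|\le t)\le(2\pi et^2/m')^{m'/2}$. Hence $\mathbb E|\nabla F|^{-4}\lesssim m'^{-2}$.

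For $\epsilon>0$ put
$$\xi=\frac{\nabla F}{|\nabla F|^2+\epsilon},\qquad \Xi=\xi\cdot\nabla\Psi-\operatorname{div}\xi.$$
Then $|\xi|\le|\nabla F|^{-1}$ and $\|\nabla\xi\|_{\rm op}\lesssim|\nabla F|^{-2}$. Two integrations by parts give
$$\mathbb E\,\Xi^2=\mathbb E\big[\operatorname{tr}((\nabla\xi)^2)+\xi^\top\nabla^2\Psi\,\xi\big]\lesssim1/m'.$$
For smooth bounded $f$ with bounded derivative, $\mathbb E[f'(F)\,\xi\cdot\nabla F]=\mathbb E[f(F)\Xi]$. Letting $\epsilon\to0$ yields $|\mathbb Ef'(F)|^2\lesssim\mathbb Ef(F)^2/m'$.

On $(\min F,\infty)$ the level sets are compact and contain no critical point, so $\varphi$ is smooth there. Let $\bar\varphi(x)=\mu(F\le x)$. Letting $f$ approach $\mathbf 1_{(-\infty,x]}$ gives $\varphi^2\lesssim\bar\varphi/m'$. In particular, $\varphi$ tends to $0$ at $\min F$.

The function $e^{-\Psi(z)}\mathbf 1\{F(z)\le x\}$ is log-concave in $(z,x)$. By Prékopa's theorem, $\bar\varphi$ is log-concave. Therefore $\varphi'\le\varphi^2/\bar\varphi\lesssim1/m'$. ∎

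**Lemma 2.** *Let $(\mu,F)$ be regular in dimension $m'\ge k+8$, and let $z\sim\mu$. An observer receives a number $x$ and then adaptively requests $k$ linear functionals of $z$. Let $A$ be increasing and affine, with $|A(t)-t|\le h$ on an interval $I$. The transcripts for $x=F(z)$ and for $x=A(F(z))$ have total variation distance at most*
$$2\mu(F\notin I)+O\Big(\frac h{|I|}+\frac{h|I|}{m'-k}\Big).$$

**Proof for Lemma 2.** We may assume that the observer is deterministic and requests orthonormal directions. For fixed $x$, an answer sequence $a\in\mathbb R^k$ determines an affine subspace $E_{x,a}$. Put $g_x(a)=\int_{E_{x,a}}e^{-\Psi}$. By Fubini's theorem, $\int g_x(a)\,da=1$. Let $\varphi_{x,a}$ be the density of $F$ under $\mu$ conditioned on $E_{x,a}$.

We claim that the transcript for $x=F(z)$ has density $g_x(a)\varphi_{x,a}(x)$. The coarea formula decomposes $\mu$ into the surface measures with weight $e^{-\Psi}/|\nabla F|$ on the sets $\{F=x\}$. Fix $x$ and apply the formula on this surface to the first functional $v\cdot z$. Writing $\Pi$ for orthogonal projection, we have
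$$|\nabla F|\,|\Pi_{(\nabla F)^\perp}v|=|\Pi_{v^\perp}\nabla F|.$$
Each slice therefore carries a measure of the same form inside its hyperplane. By strict convexity, the slicing degenerates at only two points. After $k$ steps, the slice has total mass $g_x(a)\varphi_{x,a}(x)$, which proves the claim.

Assume $2h\le|I|$, since otherwise the lemma is trivial. For $A_1\in\{\mathrm{id},A\}$, compare the observations $A_1(F)$ and $F+h$. In the coordinate $t=A_1^{-1}(x)$, the two transcript densities are
$$g_x(a)\varphi_{x,a}(t)\qquad\text{and}\qquad g_x(a)\,A_1'\,\varphi_{x,a}(A_1(t)-h).$$
On $I$ we have $t-2h\le A_1(t)-h\le t$ and $A_1'\ge1-2h/|I|$. By Lemma 1, for $t\in I$ the first density exceeds the second by at most
$$g_x(a)\Big[\frac{2h}{|I|}\varphi_{x,a}(t)+O\Big(\frac h{m'-k}\Big)\Big].$$
Integrate over $a$ and $t\in I$, and add $\mu(F\notin I)$. The triangle inequality over the two choices of $A_1$ finishes the proof. ∎

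**Proof for Theorems 1 and 2.** Put $\nu=\min\{1,\delta\sqrt H\}$, taking $\delta=1$ for Theorem 2. Let $\Lambda\ge1$ and $\eta\le\min\{0.01,1/\Lambda\}$ be constants chosen at the end. Implicit constants do not depend on them. Set
$$\theta=\frac1{2H},\qquad\varepsilon=\frac{\eta H\sqrt S}{N\nu}.$$
Since $\nu\ge\sqrt{HS/N}$, we have $\varepsilon\le\eta\sqrt{H/N}\le\eta\nu$.

*Step 1: the instances.* There are $m=\lfloor S/4\rfloor$ relay states (block 0), $m$ absorbing sinks (block 1), and $K=S-2m$ decision states. The reward is $0$ at sinks and $1$ elsewhere. The initial state and the successor of each relay are uniform over the decision states.

At a decision state, action 0 leads to a uniform sink with probability $\theta$, and otherwise to a uniform relay. Every action other than action 1 is a copy of action 0.

To define action 1, let $Y(x)=e^x$ if $\alpha=1$ and $Y(x)=1/(1-x)$ if $\alpha=2$, for $|x|\le1/4$. Extend $Y$ smoothly to $\mathbb R$ so that $Y\ge1/2$, $Y''>0$, and $Y''$ is constant outside a compact set. Put
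$$M_0=N,\qquad M_1=N/H,\qquad\zeta_j^2=c_3m/M_j,$$
with $c_3$ small.

Independently for each decision state, draw a uniform sign $\tau$ and two independent standard Gaussian vectors $z^0,z^1$ in $\{z\in\mathbb R^m:\sum_iz_i=0\}$. Action 1 leads to state $i$ of block $j$ with probability
$$p_{ji}=\frac{Y(\zeta_jz^j_i)}{t_j},\qquad t_j=\frac{\zeta_j^2F_j}{\vartheta_j^\tau},\qquad F_j=\zeta_j^{-2}\sum_iY(\zeta_jz_i^j).$$
The block masses are $\vartheta^\tau_1=\theta(1-\tau\varepsilon)$ and $\vartheta_0^\tau=1-\vartheta_1^\tau$.

Call $z^j$ *tame* if $\|\zeta_jz^j\|_\infty\le1/4$. Since $\zeta_j^2\le c_3/\log S$, this fails with probability at most $1/S$. In the actual instance, a vector that is not tame is replaced by $0$. Then $p_{ji}\le2\vartheta^\tau_j/m$.

The distribution $d$ gives mass $1/(CK)$ to each of actions 0 and 1 at each decision state. It gives mass $2/(Cm)$ to action 0 at each relay and sink. The remaining mass $1-6/C$ goes to action 1 at one sink.

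The policy $\pi^*$ takes action 1 at decision states with $\tau=+$, and action 0 elsewhere. Its occupancy lies in $[1/(3K),1/K]$ at each decision state and is at most $2/m$ at every other state. Thus $d^*\le Cd$.

*Step 2: reduction to testing.* A policy whose sink probability, averaged over decision states, equals $x$ has return
$$J(x)=\frac{1+\gamma(1-x)}{1-\gamma^2(1-x)},\qquad -J'(x)=\frac{\gamma+\gamma^2}{(1-\gamma^2+\gamma^2x)^2}.$$
For $|x-\theta|\le\theta\varepsilon$, the quantity $-J'$ is at least $H^2/12$ and varies by a factor of at most $1.05$.

Let $\mathrm{err}(\pi)$ be the probability of a suboptimal action, averaged over decision states. Then $x(\pi)-x(\pi^*)=\theta\varepsilon\,\mathrm{err}(\pi)$ and $\mathrm{err}(\pi_b)=1/2$. Hence
$$\mathrm{Reg}(\pi_b)\ge H\varepsilon/48\ge\eta R(\delta)/96.$$
Since $0.95/1.05>0.9$, it suffices to show that $\mathbb E\,\mathrm{err}(\hat\pi)\ge0.475$ under the prior.

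Fix a decision state $s$. From now on $\tau$ and $z^j$ refer to $s$, and $\mathbb E_+$ denotes expectation given $\tau=+$. Let $\mathcal F$ consist of the data, the learner's random seed, and the parameters of all other states. The output is a function of $\mathcal F$ and the scores at $(s,1)$.

Let $\mathrm{TV}_s$ be the total variation distance between the joint laws of these objects under the two signs. The error probability at $s$ is at least $(1-\mathrm{TV}_s)/2$. We will prove
$$\frac1K\sum_s\mathrm{TV}_s\lesssim\frac1S+\frac1{\Lambda^2}+\eta\Lambda^3. \tag{5}$$
For large $S$, choosing first $\Lambda$ and then $\eta$ makes the left side at most $0.05$, as required.

*Step 3: the posterior.* A submitted law $q$ with mass outside the two blocks has infinite score under both signs. For any other $q$ and tame vectors,
$$D_1=\sum_{j,i}q_{ji}\big(\log q_{ji}+\log t_j-\zeta_jz_i^j\big),\qquad D_2=\sum_{j,i}q_{ji}^2\,t_j(1-\zeta_jz_i^j)-1. \tag{6}$$
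Modify the experiment at $s$ by never replacing $z^j$ and always answering such $q$ by (6). Extend the learner arbitrarily to impossible answers. This changes $\mathrm{TV}_s$ by $O(1/S)$.

The pair $(s,1)$ has at most $2N$ samples in expectation. The KL divergence between the two laws of $\mathcal F$ is therefore $O(N\theta\varepsilon^2)=O(\eta^2)$. Their total variation distance is $O(\eta)$. It remains to bound the $\mathbb E_+$-mean of the conditional distance between the scores.

Let $n_{ji}$ be the transition counts at $(s,1)$. Given $\mathcal F$, the vectors $z^0,z^1$ are independent, and their laws $\mu_j$ do not depend on $\tau$. Up to constants, their potentials are
$$\Psi_j(z)=\tfrac12|z|^2-\sum_in_{ji}\log Y(\zeta_jz_i)+\Big(\sum_in_{ji}\Big)\log\sum_iY(\zeta_jz_i).$$
We have $Y\ge1/2$ and $Y'^2\le2\|Y''\|_\infty Y$. It follows that $\|\nabla^2\Psi_j-I\|_{\rm op}\lesssim\zeta_j^2\max_in_{ji}$.

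For tame vectors, $n_{ji}$ is binomial with mean at most $4M_j/m$, and $M_j/m\ge\log S$. By Chernoff's bound, all counts satisfy $n_{ji}\le24M_j/m$ with probability $1-O(1/S)$. On this event both pairs $(\mu_j,F_j)$ are regular, provided $c_3$ is small.

On the zero-sum subspace, $\nabla F_j(0)=0$, so $|\nabla F_j(z)|\lesssim|z|$. Under the prior, this gives $\mathbb EF_j\lesssim M_j$, and the Gaussian Poincaré inequality gives $\operatorname{Var}F_j\lesssim S$. The interval $I_j=[\mathbb EF_j-\Lambda\sqrt S,\ \mathbb EF_j+\Lambda\sqrt S]$ thus satisfies
$$\Pr(F_j\notin I_j)\lesssim\Lambda^{-2},\qquad\sup_{x\in I_j}|x|\lesssim\Lambda M_j. \tag{7}$$

*Step 4: the case $\nu\ge1/(4\Lambda)$, with $k\le S/10$ queries.* This case includes Theorem 2. Given $\mathcal F$, change $\vartheta_j^+$ to $\vartheta_j^-$ in (6), one block at a time. While changing block $j$, condition on the vector of the other block.

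Each score is then determined by $t_j$ and one linear functional of $z^j$. So Lemma 2 applies, with $A(x)=x\vartheta_j^+/\vartheta_j^-$ and $m'-k=m-1-k\ge S/8$.

The relative change of mass is $O(\varepsilon)$ for $j=1$ and $O(\varepsilon/H)$ for $j=0$. In both cases it is $O(\eta\Lambda\sqrt S/M_j)$. By (7), we may take $h\lesssim\eta\Lambda^2\sqrt S$. The mean conditional distance is $O(\Lambda^{-2}+\eta\Lambda^3)$, which proves (5).

*Step 5: the case $\nu<1/(4\Lambda)$, with one query.* Now $\nu=\delta\sqrt H$, and $q$ is determined by $\mathcal F$. Enlarge $\mathcal F$ to $\mathcal F'$ by revealing $z^1$ and the linear functional of $z^0$ in (6). Their conditional law does not depend on $\tau$, so the two laws of $\mathcal F'$ are still within $O(\eta)$. Given $\mathcal F'$, the score is a known function $f_\tau(F_0)$.

Consider the event that the count bound of Step 3 holds, both vectors are tame, $F_0\in I_0$, and $f_+(F_0)\le\Lambda^2\delta^2$. Call $\mathcal F'$ *good* if this event has positive conditional probability. Condition (1) and $d^*(s)\ge1/(3K)$ give
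$$\frac1K\sum_s\mathbb E_+\min\{1,e(s,1)\}\le6\delta^2.$$
Since $\Lambda\delta<1$, Markov's inequality applies. Averaged over $s$, the probability under $\tau=+$ that $\mathcal F'$ is not good is $O(1/S+\Lambda^{-2})$.

Fix a good $\mathcal F'$ and one compatible vector $z^0$ in the event. Put $x_0=F_0(z^0)$. Let $p_\vartheta$ be the transition law with these vectors and sink mass $\vartheta$. Let $\beta_j(\vartheta)$ be the mean of $(q/p_\vartheta)^\alpha$ under $p_\vartheta$ conditioned on block $j$. Direct differentiation gives
$$\frac d{d\vartheta}D_\alpha(q\|p_\vartheta)=\beta_0(\vartheta)-\beta_1(\vartheta).$$

For both scores, $\sum p\,((q/p)^{\alpha/2}-1)^2\le D_\alpha(q\|p)$. Each block has mass at least $1/(4H)$. The triangle inequality in $L^2$ on each block therefore gives
$$\Big|\sqrt{\beta_j(\vartheta_1^+)}-1\Big|\le2\Lambda\nu\le\tfrac12.$$
Between $\vartheta_1^+$ and $\vartheta_1^-$, each $\beta_j$ changes by a factor $1+O(\varepsilon)$. Hence $\Delta=f_-(x_0)-f_+(x_0)$ satisfies
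$$|\Delta|\lesssim\theta\varepsilon(\Lambda\nu+\varepsilon)\lesssim\eta\Lambda\sqrt S/N.$$

Put $g_0=x_0f_+'(x_0)=\vartheta_0^+\beta_0(\vartheta_1^+)\ge1/8$. By (6), $f_-=f_+\circ A$, where
$$A(x)=xe^{\Delta/g_0}\quad(\alpha=1),\qquad A(x)=x_0+\frac{x_0\Delta}{g_0}+\frac{\vartheta_0^+}{\vartheta_0^-}(x-x_0)\quad(\alpha=2).$$
On $I_0$, (7) gives
$$|A(x)-x|\lesssim\Lambda N|\Delta|+\varepsilon\Lambda\sqrt S\lesssim\eta\Lambda^2\sqrt S.$$
Given $\mathcal F'$, the law of $z^0$ and the function $F_0$ form a regular pair in dimension at least $m-2$. Lemma 2 with $k=0$ proves (5). This completes the proof of both theorems. ∎

### B. Proof of Theorem 3

Put $u(s,a)=\min\{1,L/(nd(s,a))\}$. Let $\sigma(f)(s,a)$ be the standard deviation of $f$ under $T(\cdot|s,a)$. By Chernoff's bound, except with probability $3S|\mathcal A|e^{-L}$, the counts in all three batches satisfy
$$\min\{1,L/\ell(s,a)\}\lesssim u(s,a).$$
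We condition on such counts. All failure events in this appendix have total probability $O(nS^2|\mathcal A|e^{-L})\le n^{-2}$.

**Lemma 3.** *Equation (2) has a unique solution $V$. Suppose that $(U,y)$ is independent of the batch and $y\le TU$. Then, except with probability $O(nS|\mathcal A|e^{-L})$, the returned policy $\pi$ satisfies $V\le V^\pi$, and at every pair*
$$r+\gamma TV-V\le b:=(TU-y)+c_4\big(\sigma(V-U)\sqrt u+Hu\big).$$

**Proof for Lemma 3.** The partial derivatives of $\bar pf-t\operatorname{Var}_{\bar p}(f)$ are $\bar p_j(1-2t(f_j-\bar pf))$. They are nonnegative and sum to one. So $\Phi_{s,a}$ is $1$-Lipschitz in the supremum norm, and the right side of (2) is a $\gamma$-contraction.

Fix $f\in[-H,H]^{\mathcal S}$ and a pair with law $p$ and $v=L/\ell\le1$. Write $\sigma$ and $\bar\sigma$ for the true and empirical standard deviations of $f$. Apply Bernstein's inequality to $f$ and to $(f-pf)^2$. Except with probability $4e^{-L}$,
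$$|\bar pf-pf|\lesssim\sigma\sqrt v+Hv,\qquad|\bar\sigma^2-\sigma^2|\le\sigma^2/2+O(H^2v).$$
Optimizing over $t$ gives $\bar pf-\Phi(f)\asymp\bar\sigma\sqrt{c_1v}+c_1Hv$. For large $c_1$, therefore,
$$Hv\le pf-\Phi(f)\lesssim\sigma\sqrt v+Hv. \tag{8}$$

Let $V^{s,x}$ solve (2) with coordinate $s$ frozen at $x\in[0,H]$. It is independent of the transitions observed from $s$. It is $1$-Lipschitz in $x$ and equals $V$ at $x=V(s)$.

Apply (8) to $V^{s,x}-U$ for all $x$ in a grid of spacing $H/n$. Since $2H/n\le Hv$, we obtain
$$0\le T(V-U)-\Phi(V-U)\lesssim\sigma(V-U)\sqrt u+Hu.$$
This also holds when $\ell<L$, because then $u\gtrsim1$.

As $r+\gamma TV\in[0,H]$, the clipped expression in (2) lies between $r+\gamma TV-b$ and $r+\gamma TV$. The lower estimate is the stated inequality. The upper estimate, taken along $\pi$ and iterated, gives $V\le V^\pi$. ∎

**Lemma 4.** *In Section IV-B, fix $U$ and a vector $f$. Except with probability $O(Se^{-L})$,*
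$$\Big|\frac1\kappa\sum_jf_jZ_j-pf\Big|\lesssim\frac{\|f\|_\infty\sqrt SL^{3/2}}\ell,\qquad\min\{1,D_\alpha(q\|p)\}\lesssim\frac{SL}\ell+\frac{\operatorname{Var}_p(U)}{B^2}.$$

**Proof for Lemma 4.** The subsamples fail to fit with probability at most $e^{-\ell/6}\le e^{-L}$. We may therefore treat all $X_j,X_j'$ as independent $\mathrm{Poisson}(\lambda_j)$ variables. Each is within $\sqrt{2\lambda_jL}+L$ of $\lambda_j$, except with probability $2e^{-L}$. Condition on $X'$ obeying these bounds. Then $\lambda_j\ge L$ on $\mathcal J$, and $\lambda_j\le10L$ off $\mathcal J$.

For $j\in\mathcal J$, dropping the index, we claim
$$|Z-\lambda|\le1+(X-\lambda)^2/\lambda,\qquad|\mathbb EZ-\lambda|\le e^{-\lambda}. \tag{9}$$
For $\alpha=2$, this follows from $Z-\lambda=1-(X-\lambda)^2/\lambda$. For $\alpha=1$, write
$$Z-\lambda=X(\log X-\psi(X))-\big[X\log(X/\lambda)-X+\lambda\big].$$
The first term lies in $[0,1]$, and the bracket lies in $[0,(X-\lambda)^2/\lambda]$. Moreover,
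$$\mathbb E[X\psi(X)]=\lambda\,\mathbb E\psi(X+1)=\lambda\log\lambda+\lambda\int_\lambda^\infty\frac{e^{-t}}t\,dt.$$
The last equality follows by integrating $\frac d{d\lambda}\mathbb E\psi(X+1)=(1-e^{-\lambda})/\lambda$. This proves (9).

Thus the variables $Z_j-\lambda_j$, over all $j$, are independent. Their second moments are $O(L)$, and their means are at most $e^{-L}$ in absolute value. Each is $O(L)$ except with probability $2e^{-L}$. Truncating at that level changes each mean by $O(\sqrt Le^{-L/2})$. Hoeffding's inequality now gives the first bound.

For the second bound, put $v_j=(w_j/B)^{1/\alpha}\in[1,2]$ and $\varrho_j=\mathbf 1\{j\in\mathcal J\}X_jv_j/\lambda_j$. When $X$ obeys the Poisson bounds above,
$$\|\varrho-v\|_{L^2(p)}^2\le\frac4\kappa\Big[\sum_{j\notin\mathcal J}\lambda_j+\sum_{j\in\mathcal J}\frac{(X_j-\lambda_j)^2}{\lambda_j}\Big]\lesssim\frac{SL}\ell.$$
If the left side exceeds $1/4$, the claim is trivial. Otherwise $p\varrho\ge1/2$ and $q_j=p_j\varrho_j/(p\varrho)$. Hence
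$$D_\alpha\le D_2=\frac{\operatorname{Var}_p(\varrho)}{(p\varrho)^2}\le8\|\varrho-v\|^2_{L^2(p)}+8\operatorname{Var}_p(v).$$
Finally, $\operatorname{Var}_p(v)\le\operatorname{Var}_p(U)/B^2$. ∎

From now on, evaluate functions of pairs at $(s,\pi^*(s))$. Let $P$ be the transition matrix of $\pi^*$, let $G=(I-\gamma P)^{-1}$, and write $\mathbb E_*$ for the mean under $d^*=(1-\gamma)\rho_0G$. Concentrability gives $\mathbb E_*u\le L/N$.

**Lemma 5.**

*(i) If $W,b\ge0$ and $W\le b+\gamma PW$, then $G\sigma^2(W)\le4G(Wb)$, and hence $\mathbb E_*\sigma^2(W)\le4\mathbb E_*[Wb]$.*

*(ii) $\mathbb E_*[\sigma^2(V^*)\,Gu]\le4SH^2\,\mathbb E_*u$.*

**Proof for Lemma 5.** The hypothesis of (i) gives $W^2-(\gamma PW)^2\le2Wb$. Hence
$$\gamma\sigma^2(W)\le\gamma P(W^2)-(\gamma PW)^2\le2Wb-(I-\gamma P)(W^2).$$
Apply $G$ and use $\gamma\ge1/2$ to obtain (i).

Taking $W=V^*$ and $b=1$ shows that $G(s,s)\sigma^2(V^*)(s)\le4H^2$. Let $h_s$ be the mean of $\gamma$ raised to the hitting time of $s$, starting from $\rho_0$. By the strong Markov property,
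$$d^*(s)=(1-\gamma)h_sG(s,s),\qquad d^*(x)\ge(1-\gamma)h_sG(s,x).$$
Thus $d^*(s)G(s,x)\le G(s,s)d^*(x)$. Multiply by $\sigma^2(V^*)(s)u(x)$ and sum over $s$ and $x$ to obtain (ii). ∎

**Proof for Theorem 3.**

*Step 1: the reference value.* Put $W=V^*-U$. Lemma 3 for the first batch gives $0\le W\le H$ and $W\le b+\gamma PW$, where
$$b\lesssim\big(\sigma(V^*)+\sigma(W)\big)\sqrt u+Hu.$$
Lemma 5(i) gives $G\sigma^2(V^*)\le4H^2$ and $G\sigma^2(W)\le4H\,Gb$. By Cauchy–Schwarz,
$$Gb\lesssim\sqrt{(H^2+H\,Gb)\,Gu}+H\,Gu.$$
Solving this inequality yields
$$W\le Gb\lesssim H\sqrt{Gu}+H\,Gu. \tag{10}$$
Together with $W\le H$, this gives $W^2\lesssim H^2Gu$.

Put $\Omega=\mathbb E_*\sigma^2(W)$. By Lemma 5(i) and Cauchy–Schwarz,
$$\Omega\lesssim\mathbb E_*[Wb]\lesssim\sqrt{\mathbb E_*[\sigma^2(V^*)W^2]\,\mathbb E_*u}+H\sqrt{\Omega\,\mathbb E_*u}+H^2\mathbb E_*u.$$
By Lemma 5(ii), the first term is $O(\sqrt SH^2\mathbb E_*u)$. Therefore
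$$\Omega\lesssim\sqrt SH^2L/N. \tag{11}$$

*Step 2: the accuracy of the model.* We have $\mathbb E_*\sigma^2(U)\le2\mathbb E_*\sigma^2(V^*)+2\Omega\lesssim H+\Omega$. Pairs with $\ell<6L$ have $u\gtrsim1$. By Lemma 4, (11) and $B\ge H$, the left side of (1) is at most a constant times
$$S\,\mathbb E_*u+\frac{H+\sqrt SH^2L/N}{B^2}+n^{-2}\lesssim L\delta_0^2+\frac H{B^2}.$$
For $\delta\ge c_0\sqrt L\delta_0$, choose $B=H+c_0\sqrt H/\delta$. If $c_0$ is large, Algorithm 1 is then $\delta$-accurate.

*Step 3: the final policy.* Apply Lemma 4 with $f=w$. For large $c_2$, every pair satisfies
$$0\le TU-y\lesssim B\sqrt{SL}\,u. \tag{12}$$
Put $W'=V^*-\widehat V$. Lemma 3 for the third batch gives $\widehat V\le V^{\hat\pi}$ and $0\le W'\le b'+\gamma PW'$. Since $\widehat V-U=W-W'$,
$$b'\lesssim B\sqrt{SL}\,u+\big(\sigma(W)+\sigma(W')\big)\sqrt u.$$
Lemma 5(i) gives $\mathbb E_*\sigma^2(W')\le4H\mathbb E_*b'$. Hence
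$$\mathbb E_*b'\lesssim\frac{B\sqrt SL^{3/2}}N+\sqrt{(\Omega+H\mathbb E_*b')\frac LN}.$$
With (11), this implies $\mathbb E_*b'\lesssim B\sqrt SL^{3/2}/N$. Consequently,
$$\mathrm{Reg}(\hat\pi)\le\rho_0W'\le H\mathbb E_*b'\lesssim\frac{HB\sqrt SL^{3/2}}N\lesssim L^{3/2}R(\delta).$$
The failure events add at most $H/n^2$ to the expected regret. This proves (a) for $\delta\ge c_0\sqrt L\delta_0$.

*Step 4: smaller $\delta$.* If $\delta_0\le\delta<c_0\sqrt L\delta_0$, submit the maximum-likelihood model and return the value and policy from the first batch. Since $\rho_0Gu\le HL/N$, (10) gives
$$\rho_0W\lesssim\sqrt{H^3L/N}+H^2L/N\lesssim LR(\delta).$$
This completes (a).

*Step 5: two queries.* Using the same counts, submit (3) once with $w=B+U$ and once with the constant vector $w=B$. Both models satisfy (1), by Step 2. Subtracting the two recovered sums gives $\sum_jU_jZ_j$. Replace (4) by
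$$y(s,a)=\frac1\kappa\sum_jU_jZ_j-\frac{c_2H\sqrt SL^{3/2}}\ell.$$
Lemma 4 with $f=U$ gives (12) with $H$ in place of $B$. Step 3 then yields the bound $L^{3/2}\sqrt SH^2/N$, which proves (b). ∎
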